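# Uniform Strategies of Bounded Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of fully-uniform strategies in finite turn-based arenas, for LTL extended with modalities that range over related plays. When the relations are given by one-way transducers, the problem is known to be $n$-EXPTIME-complete at modal depth $n\ge 2$. We introduce a finer parameter, the *height*, which depends on the formula, the transducers and a threshold written in binary. Under the promise that the height is at most $h$, the problem is $(h+1)$-EXPTIME-complete, with no bound on the depth. For finite-valued one-way transducers it is therefore 2-EXPTIME-complete. The same algorithm extends the $n$-EXPTIME bound to nondeterministic two-way transducers. Finally, we show that a family of relations can be added to the one-way transducers without losing decidability if, and only if, its inverse images of regular languages are effectively regular.

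## 1 Introduction

In a game played on a graph, a winning condition judges each play separately. Many requirements on strategies are not of this kind. Whether a secret is kept, or a fault detected, depends on the other plays that an observer might confuse with the actual one. Maubert and Pinchinat [MP12] express such *uniformity properties* in LTL enriched with a modality R, which quantifies over the plays related to the current one. A strategy is *fully-uniform* when its outcomes satisfy the formula, with R ranging over all related plays of the arena.

The main theorem of [MP12] concerns relations recognized by one-way transducers. For formulas with $n$ nested modalities, it decides the existence of a fully-uniform strategy in $\max(2,n)$-EXPTIME. Matching lower bounds appear in [MPB13, BMP15]. Bozzelli, Maubert and Pinchinat [BMP15] also treat branching time and several relations. They show that the problem falls to 2-EXPTIME, at any depth, for a *K45NM* relation, that is, one that is transitive, Euclidean and satisfies "no miracles". Two questions remain. Which nestings really cost an exponential? And which relations, beyond transducers, can be handled at all?

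For the first question, we define when a pair of relations is *narrow*. Informally, the transducer of the outer modality has at any moment only boundedly many partial outputs that the inner relation can tell apart. The *height* of a formula is one plus the largest number of non-narrow pairs along a chain of nested modalities. We give an algorithm whose tower of exponentials is governed by the height instead of the depth, and we prove that height $h$ yields an $(h+1)$-EXPTIME-complete problem (Theorems 2 and 9). The height is a promise on the instance: the algorithm is always correct and never computes it.

Height one covers the case of a single K45NM relation. It also covers any number of finite-valued one-way transducers, with no epistemic axiom, and classes of relations that are neither K45NM nor finite-valued. At fixed depth, the algorithm gives back the bound of [MP12], now for nondeterministic two-way transducers.

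For the second question we give an exact answer (Theorem 11). Adding a family of relations to the one-way transducers preserves decidability exactly when its inverse images of regular languages are regular and computable. A single non-regular inverse image makes the problem $\Sigma^1_1$-hard at depth two.

Several ideas come from earlier work. We eliminate modalities from the inside out and refine the powerset construction of [MP12]. Bekker and Goranko [BG09] compute truth sets of modal formulas as inverse images under transducers. Kuske and Lohrey [KL11] prove elementary bounds for first-order logic over automatic structures of bounded degree. Our finite-valued case is analogous, but their locality argument does not apply to temporal operators. The linear algebra in Proposition 1 follows Harju and Karhumäki [HK91], and the lower bound uses Stockmeyer's yardsticks [Sto74]. Zetzsche, Kuske and Lohrey [ZKL17] show that any non-regular language generates the arithmetical hierarchy under rational transductions and Boolean operations. We borrow their idea of storing counters in Myhill–Nerode classes, and replace their nested operations by a game.

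Section 2 fixes the setting, and Section 3 introduces narrow pairs and height. Section 4 presents the algorithm and Section 5 the lower bound. Section 6 deals with arbitrary relations, and Section 7 discusses the scope of the results.

## 2 Uniformity properties

An *arena* is a tuple $\mathcal G=(V,E,v_I,\ell)$. The finite set of positions $V=V_1\uplus V_2$ is split between Players 1 and 2. The edges $E\subseteq (V_1\times V_2)\cup(V_2\times V_1)$ give each position at least one successor. The initial position is $v_I$, and $\ell$ labels positions with finite sets of atomic propositions.

A *play* is a finite or infinite path from $v_I$, and $\pi[0,t]$ is the prefix of $\pi$ that ends at time $t$. A *strategy* for Player 1 chooses a successor after each finite play ending in $V_1$. Its *outcomes* are the infinite plays that follow it.

### 2.1 Syntax

We allow $m$ modalities and take their existential form as primitive:
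$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid \mathrm X\varphi\mid\varphi\,\mathrm U\,\varphi\mid\langle \mathrm R_i\rangle\varphi\qquad(1\le i\le m).$$
We write $\mathrm R_i\varphi$ for $\neg\langle \mathrm R_i\rangle\neg\varphi$, and use F and G as usual. The *depth* of a formula is its largest number of nested modalities $\langle \mathrm R_i\rangle$. A formula $\theta=\langle \mathrm R_i\rangle\psi$ is called *modal*, of *index* $i$. Its *children* are the outermost modal subformulas of $\psi$.

### 2.2 Semantics

Fix relations $S_1,\dots,S_m\subseteq V^*\times V^*$. We write $S(u)=\{y\mid (u,y)\in S\}$ and $S^{-1}(L)=\{u\mid S(u)\cap L\neq\emptyset\}$. Formulas are evaluated at a time $t$ of an infinite play $\pi$. The LTL connectives have their usual meaning, and
$$\pi,t\models\langle \mathrm R_i\rangle\psi\quad\text{iff}\quad \pi',t'\models\psi\text{ for some infinite play }\pi'\text{ and time }t'\text{ with }\pi'[0,t']\in S_i(\pi[0,t]).$$
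The relations may contain words that are not plays; the semantics ignores them.

**Definition 1.** A strategy for Player 1 is *fully-uniform* for $\varphi$ if $\pi,0\models\varphi$ for each of its outcomes $\pi$.

## 3 Narrow pairs of relations

A *one-way transducer* $T=(Q,I,F,\Delta)$ has a finite set of states $Q$, initial states $I$, final states $F$, and transitions $\Delta\subseteq Q\times(V\cup\{\epsilon\})\times(V\cup\{\epsilon\})\times Q$. We write $q\xrightarrow{u/y}q'$ if some run from $q$ to $q'$ reads $u$ and writes $y$. The transducer recognizes the relation $S$ formed by the pairs $(u,y)$ that label a run from $I$ to $F$.

The transducer is *unambiguous* if each pair labels at most one such run. It is *$k$-valued* if $|S(u)|\le k$ for all $u$, and *finite-valued* if it is $k$-valued for some $k$. A *two-way transducer* is also nondeterministic and writes at most one letter per transition, but its input head moves freely between two end markers.

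Let each $S_i$ be recognized by a one-way or two-way transducer $T_i$.

**Definition 2.** We write $u\equiv_j u'$ if $S_j(uw)=S_j(u'w)$ for all $w\in V^*$. The classes of this right congruence are the *$j$-outlooks*.

Suppose that $T_i$ is one-way, and let $q$ be one of its states. The *partial outputs* on $u$ and the *completions* at $q$ are
$$Y(u,q)=\{y\mid q_0\xrightarrow{u/y}q\text{ for some }q_0\in I\},\qquad Z(q)=\{z\mid q\xrightarrow{w/z}q_f\text{ for some }w\in V^*,\ q_f\in F\}.$$
We write $y\equiv_{j,q}y'$ if $yz\equiv_j y'z$ for all $z\in Z(q)$.

**Definition 3.** Let $k\ge1$. The pair $(i,j)$ is *$k$-narrow* if $T_i$ is one-way and each of its sets $Y(u,q)$ meets at most $k$ classes of $\equiv_{j,q}$.

**Definition 4.** Fix $k$. A child of index $j$ of a modal formula of index $i$ is *narrow* if $(i,j)$ is $k$-narrow, and *wide* otherwise. The *height* $h_k(\theta)$ of a modal formula is the least integer $h\ge1$ such that its narrow children have height at most $h$ and its wide children have height at most $h-1$. For any formula $\varphi$, $h_k(\varphi)$ is the maximum of 1 and the heights of its modal subformulas.

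A formula of depth $d\ge 1$ has height at most $d$. If all pairs are $k$-narrow, every formula has height 1. The next proposition gives four sources of narrow pairs.

**Proposition 1.** *Let $T_i$ be one-way.*

1. *If $T_i$ is $k$-valued, then $(i,j)$ is $k$-narrow for every $j$.*
2. *If there are at most $k$ $j$-outlooks, then $(i,j)$ is $k$-narrow.*
3. *If each $S_i(u)$ meets at most one $j$-outlook, then $(i,j)$ is 1-narrow.*
4. *If each $S_i(u)$ meets at most $k$ $j$-outlooks, and $T_j$ is one-way and unambiguous with $r$ states, then $(i,j)$ is $k^r$-narrow.*

**Proof.** Fix $u$ and $q$, and let $Y=Y(u,q)$. If $Z(q)$ is empty, then $\equiv_{j,q}$ has a single class, so assume it is not. By concatenating runs,
$$\text{for each }z\in Z(q)\text{ there is }w\text{ such that }Yz\subseteq S_i(uw).\tag{1}$$
Point 1 follows because $|Y|=|Yz|$. Point 3 is immediate from (1). Point 2 holds because $\equiv_j$ is a right congruence, and therefore refines $\equiv_{j,q}$.

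For point 4, let $p$ be a state of $T_j$. Let $A_p(y)$ be the set of outputs of the runs that go from an initial state to $p$, read $y$, and do not end with a transition reading $\epsilon$. Let $B_p(x)$ be the set of outputs of the runs that go from $p$ to a final state and read $x$. An accepting run on input $yx$ splits in exactly one way into two runs of these kinds.

Identify each language with its characteristic series in the ring $\mathbb Q\langle\!\langle V\rangle\!\rangle$ of power series in non-commuting variables. Then
$$S_j(yx)=\sum_p A_p(y)\,B_p(x).$$
Indeed, the coefficient of a word $v$ on the right counts the triples $(p,a,b)$ with $v=ab$, $a\in A_p(y)$ and $b\in B_p(x)$. Distinct triples give distinct accepting runs on $(yx,v)$. By unambiguity there is at most one triple, and there is one exactly when $v\in S_j(yx)$.

By the Malcev–Neumann theorem, $\mathbb Q\langle\!\langle V\rangle\!\rangle$ embeds in a division ring $\mathbb D$ [Neu49, HK91]. View $A(y)$ as a row and $B(x)$ as a column in $\mathbb D^r$. Then
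$$yz\equiv_j y'z\quad\text{iff}\quad (A(y)-A(y'))\,B(zw)=0\text{ for all }w.$$
The columns $B(zw)$, for $z\in Z(q)$ and $w\in V^*$, span a right vector space of dimension $s\le r$. Choose a basis $B(z_1w_1),\dots,B(z_sw_s)$ among them. If $yz_t\equiv_j y'z_t$ for all $t\le s$, then $A(y)-A(y')$ annihilates this basis, hence the whole space, and so $y\equiv_{j,q}y'$.

The $\equiv_{j,q}$-class of $y$ is thus determined by the outlooks of $yz_1,\dots,yz_s$. By (1), each of these takes at most $k$ values as $y$ ranges over $Y$. ∎

**Example 1.** Let $S_j$ be K45NM: it is transitive, it is Euclidean, and $y\in S_j(u)$ implies $yw\in S_j(uw)$ for all $w$. If $y\in S_j(u)$, then transitivity gives $S_j(yw)\subseteq S_j(uw)$, and the Euclidean property gives the converse inclusion. Hence $y\equiv_j u$.

By point 3, $(i,j)$ is 1-narrow whenever $T_i$ is one-way and $S_i\subseteq S_j$, in particular when $i=j$. So an agent may reason about herself, or about a less informed agent, without raising the height.

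**Example 2.** Let $o:V\to O$ be an observation map, extended to words, and let $f$ be a $k$-valued one-way transducer over $O$. Put
$$S_1(u)=\{y\mid o(y)\in f(o(u))\}.$$
This models an observer who knows that her record was distorted and has up to $k$ candidate corrections. The relation is in general neither finite-valued nor transitive.

Obtain $T_1$ from $f$ by replacing the letters on transitions by their preimages under $o$. Words with the same observation have the same outlook, and $o(Y(u,q))$ has at most $k$ elements when $Z(q)\ne\emptyset$. Hence $(1,1)$ is $k$-narrow, and every formula has height 1.

## 4 Automated synthesis at bounded height

An instance consists of an arena, transducers $T_1,\dots,T_m$ (one-way or two-way) and a formula $\varphi$. Its size $N$ is the length of its encoding. We assume that $N$ is at least $|V|+2$, $|\varphi|$, $m$ and the number of states of each transducer. We put $\exp^0(x)=x$ and $\exp^{t+1}(x)=2^{\exp^t(x)}$.

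**Definition 5.** The problem FUS asks whether Player 1 has a fully-uniform strategy in a given instance. In the problem $\mathrm{FUS}^h$, the input also contains an integer $k$ in binary, with the promise that $h_k(\varphi)\le h$. The depth of $\varphi$ is not restricted.

**Theorem 2.** *There is an algorithm that decides FUS and builds a finite-memory fully-uniform strategy for each positive instance. For every $k\ge1$, if $\varphi$ has depth at most $d\ge1$ and $h_k(\varphi)\le h$, its running time is at most*
$$2^{\,2^{O(|\varphi|)}\cdot\,\exp^{h-1}\left((k^mN)^{O(d)}\right)}.$$
*The implied constants are absolute, and the algorithm is given neither $k$ nor $h$.*

**Corollary 3.** *Fix $h,n\ge1$.*

1. *$\mathrm{FUS}^h$ is in $(h+1)$-EXPTIME.*
2. *Instances of depth at most $n$ with $h_1(\varphi)\le h$ are solved in $\max(2,h)$-EXPTIME. In particular, all instances of depth at most $n$, including those with two-way transducers, are solved in $\max(2,n)$-EXPTIME.*

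**Proof.** The quantity $(k^mN)^{O(d)}$ is singly exponential in the input length in the first case, and polynomial in the second. ∎

**Corollary 4.** *With no bound on the depth, FUS is 2-EXPTIME-complete in each of the following cases.*

1. *All transducers are one-way and finite-valued.*
2. *All transducers are one-way and unambiguous, and an integer $k$ is given in binary with the promise that each $S_i(u)$ meets at most $k$ $j$-outlooks, for all $i$ and $j$.*

**Proof.** Weber [Web90] proved that a finite-valued one-way transducer of size $N$ is $2^{N^{O(1)}}$-valued, and that finite-valuedness is decidable in polynomial time. By points 1 and 4 of Proposition 1, in both cases all pairs are $k'$-narrow for some $k'$ with polynomially many bits. The height is then 1, and Theorem 2 applies. Hardness holds already for LTL games [PR89, Ros92]. ∎

We now prove Theorem 2. Section 4.1 reduces the problem to computing inverse images of regular languages. Section 4.2 computes them, and Section 4.3 adds up the costs. All DFAs are complete. For a DFA $A$, we write $A(u)$ for the state reached on $u$, $s\cdot z$ for the state reached from $s$ on $z$, and $|A|$ for the number of states.

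### 4.1 Eliminating modalities

For a modal formula $\theta=\langle \mathrm R_i\rangle\psi$, let
$$P(\psi)=\{\pi[0,t]\mid \pi\text{ is an infinite play and }\pi,t\models\psi\},\qquad L(\theta)=S_i^{-1}(P(\psi)).$$
Then $\pi,t\models\theta$ iff $\pi[0,t]\in L(\theta)$. We shall see inductively that $L(\theta)$ is regular; let $D_\theta$ be its minimal DFA. Words with the same $i$-outlook have the same residual in $L(\theta)$, so
$$u\equiv_i u'\quad\text{implies}\quad D_\theta(u)=D_\theta(u').\tag{2}$$

Let $A_0$ be the DFA with $|V|+2$ states that stores the last position of its input if this input is a play. Its two other states are the initial state and a sink. For a formula $\psi$, let $A_\psi$ be the product of $A_0$ with the automata $D_\theta$ of the outermost modal subformulas $\theta$ of $\psi$. Let $\psi^\flat$ be the LTL formula obtained by replacing each such $\theta$ with a fresh proposition $p_\theta$.

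The states of $A_\psi$ reached by finite plays form an arena $\mathcal G_\psi$ with initial position $A_\psi(v_I)$. A state $s$ that stores $v$ has the owner and the labels of $v$, and has an edge to $s\cdot v'$ for each $(v,v')\in E$. It also carries $p_\theta$ when its component in $D_\theta$ is final.

**Lemma 5.** *Given $A_\psi$, one can compute a set of final states with which it recognizes $P(\psi)$, in time $2^{O(|\psi|)}(N|A_\psi|)^{O(1)}$. Moreover, the fully-uniform strategies for $\psi$ correspond to the winning strategies in the LTL game $(\mathcal G_\psi,\psi^\flat)$.*

**Proof.** Map a play $\pi$ to the sequence of states $A_\psi(\pi[0,t])$. This is a bijection between the plays of $\mathcal G$ and those of $\mathcal G_\psi$, and it preserves prefixes and owners. By construction, $\psi$ holds at time $t$ of $\pi$ iff $\psi^\flat$ holds at time $t$ of its image. This proves the second claim.

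The truth of $\psi^\flat$ depends only on the future. So a finite play $\rho$ is in $P(\psi)$ iff some infinite path of $\mathcal G_\psi$ from $A_\psi(\rho)$ satisfies $\psi^\flat$. LTL model checking finds these states within the stated time [VW86]. ∎

### 4.2 A reduced powerset construction

Let $\theta=\langle \mathrm R_i\rangle\psi$, and let $A=A_\psi$ with the final states given by Lemma 5. Assume first that $T_i=(Q,I,F,\Delta)$ is one-way.

The product of $T_i$ with $A$ is a nondeterministic automaton for $L(\theta)$. Before determinizing it, we merge the states of $A$ that the remaining output is bound to merge. For $q\in Q$, put
$$s\approx_q s'\quad\text{iff}\quad s\cdot z=s'\cdot z\text{ for all }z\in Z(q).$$
These equivalences are computable in polynomial time, since $s\not\approx_q s'$ is a reachability question in the product of $T_i$ with two copies of $A$.

**Definition 6.** The automaton $\mathcal N_\theta$ has the states $(q,[s]_q)$, where $[s]_q$ is the $\approx_q$-class of $s$. Each $(q,a,b,q')\in\Delta$ gives transitions from $(q,[s]_q)$ to $(q',[s\cdot b]_{q'})$ that read $a\in V\cup\{\epsilon\}$. The initial states are the $(q,[A(\epsilon)]_q)$ with $q\in I$. The state $(q,[s]_q)$ is final if $q\in F$ and $s$ is final in $A$.

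**Lemma 6.** *The automaton $\mathcal N_\theta$ is well defined and recognizes $L(\theta)$. The set of states it reaches on $u$ is*
$$X(u)=\{(q,[A(y)]_q)\mid q\in Q,\ y\in Y(u,q)\}.$$

**Proof.** If $(q,a,b,q')\in\Delta$, then $bZ(q')\subseteq Z(q)$. Hence $s\approx_q s'$ implies $s\cdot b\approx_{q'}s'\cdot b$. If $q\in F$, then $\epsilon\in Z(q)$, so $\approx_q$ is equality. Thus neither transitions nor final states depend on representatives.

Each run of $T_i$ from an initial state lifts to a unique run of $\mathcal N_\theta$, and all runs of $\mathcal N_\theta$ from initial states arise in this way. A run that writes $y$ and ends in $q$ lifts to a run ending in $(q,[A(y)]_q)$. Both remaining claims follow. ∎

We determinize $\mathcal N_\theta$, building only the reachable subsets $X(u)$. The point is that these subsets are small. Fix $k$, and let $B_\theta$ be the product of $A_0$ with the automata of the *wide* children of $\theta$. This automaton is used only in the analysis.

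**Lemma 7.** *Every set $X(u)$ has at most $|Q|\,k^m|B_\theta|$ elements. Hence the number of reachable subsets is at most*
$$(|Q||A|+1)^{|Q|\,k^m|B_\theta|}.$$

**Proof.** Fix $u$ and $q$. Classify the words $y\in Y(u,q)$ by the state $B_\theta(y)$ and by their $\equiv_{j,q}$-classes, for all $j$ such that $(i,j)$ is $k$-narrow. This gives at most $k^m|B_\theta|$ groups.

Let $y,y'$ be in the same group, and let $z\in Z(q)$. Then $B_\theta(yz)=B_\theta(y'z)$. If $\theta'$ is a narrow child of index $j$, then $yz\equiv_j y'z$, so $D_{\theta'}(yz)=D_{\theta'}(y'z)$ by (2). All components of $A(yz)$ and $A(y'z)$ therefore agree, and $A(y)\approx_q A(y')$. So each group contributes a single element to $X(u)$. The second claim follows because $\mathcal N_\theta$ has at most $|Q||A|$ states. ∎

Now let $T_i$ be two-way, with state set $Q$. Running $A$ on its output gives a nondeterministic two-way automaton for $L(\theta)$ with $|Q||A|$ states. Shepherdson's construction turns such an automaton with $r$ states into a DFA with $2^{O(r^2)}$ states, each transition being computable in polynomial time [She59, Var89]. Again we build only reachable states. All children of $\theta$ are wide here, so $A=B_\theta$, and the number of states is at most
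$$2^{O(|Q|^2|B_\theta|^2)}.\tag{3}$$

### 4.3 Complexity

> **Algorithm 1.**
> 1. For each modal subformula $\theta=\langle \mathrm R_i\rangle\psi$ of $\varphi$, innermost first:
>    - build $A_\psi$ and its final states (Lemma 5);
>    - build a DFA for $L(\theta)$ as in Section 4.2;
>    - minimize it to obtain $D_\theta$.
> 2. Solve the LTL game $(\mathcal G_\varphi,\varphi^\flat)$.

The algorithm is correct by Sections 4.1 and 4.2. Let $\mu(\theta)$ be the maximum of 1 and the binary logarithm of the number of states built for $\theta$ before minimization. For $t\ge1$, let $\mu_t$ be the maximum of 1 and the values $\mu(\theta)$ over modal subformulas of height at most $t$. Put $\mu_0=0$ and $M=k^mN$.

**Lemma 8.** *For $t\ge1$, we have $N\mu_t\le\exp^{t-1}(M^{O(d)})$.*

**Proof.** Let $\mu^-(\theta)$ be the maximum of 1 and the values of $\mu$ on the children of $\theta$. In Section 4.2 we have $|A|\le N2^{N\mu^-(\theta)}$, so $\log_2(|Q||A|+1)\le4N\mu^-(\theta)$. By Lemma 7 and (3), there is an absolute constant $c\ge4$ such that, for both kinds of transducer,
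$$\mu(\theta)\le c\,M^2\,|B_\theta|^2\,\mu^-(\theta).$$

Suppose that $\theta$ has height at most $t$. Its wide children have height at most $t-1$, so $|B_\theta|\le N2^{N\mu_{t-1}}$. The same holds for every modal subformula of $\theta$. Induction on the depth gives
$$\mu_t\le\left(cM^4\,2^{2N\mu_{t-1}}\right)^d.$$

Let $x=(cM^4)^d$, so that $x\ge4$ and $x\ge 2Nd$. Then $\mu_1\le x$ and $\mu_t\le x2^{x\mu_{t-1}}$. For $t\ge2$ this yields
$$x^2\mu_t\le x^32^{x\mu_{t-1}}\le 2^{x^2\mu_{t-1}}.$$
Hence $N\mu_t\le x^2\mu_t\le\exp^{t-1}(x^3)$. ∎

We can now finish the proof of Theorem 2. Each $A_\psi$ has at most $N2^{N\mu_h}$ states, so step 1 takes time polynomial in $N$, $2^{|\varphi|}$ and $2^{N\mu_h}$.

An LTL game with $g\ge2$ positions and objective $\chi$ can be solved in time $g^{2^{O(|\chi|)}}$, and a finite-memory winning strategy is produced if one exists ([PR89]; see [MP12, Section 5.4]). Step 2 therefore takes time $2^{2^{O(|\varphi|)}N\mu_h}$, and Lemma 8 gives the announced bound. To play the resulting strategy in $\mathcal G$, Player 1 adds the state of $A_\varphi$ to its memory. ∎

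## 5 A matching lower bound

**Theorem 9.** *For every $h\ge1$, $\mathrm{FUS}^h$ is $(h+1)$-EXPTIME-complete. Hardness holds with $k=2$ and one-way transducers.*

Membership is Corollary 3. For hardness, we first describe arenas in which plays are just words, then measure long distances in these words, and finally simulate an alternating machine.

### 5.1 Word arenas

Let $\mathcal A$ be a DFA over an alphabet $\Gamma$. In the *word arena* of $\mathcal A$, the players take turns writing arbitrary letters of $\Gamma$, and Player 2 starts. A position records the last letter, if any, the state of $\mathcal A$, and whose turn it is. Finite plays are in bijection with $\Gamma^*$, and we identify the two.

Taking a product automaton for $\mathcal A$, we may use any fixed number of regular languages as atomic propositions, at polynomial cost. A one-way transducer over $\Gamma$ becomes a transducer between plays by tracking the state of $\mathcal A$ and the turn on both tapes. This takes polynomial time and preserves $k$-valuedness.

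We write $\langle S\rangle$ and $[S]$ for the existential and universal modalities of a relation $S$. A *test* is a formula without temporal operators. It defines a language over $\Gamma$. If $K$ is a test, then $\langle S\rangle K$ defines $S^{-1}(K)$, and $[S]K$ defines $\{u\mid S(u)\subseteq K\}$.

### 5.2 Yardsticks

Assume that $\{0,1\}^3\subseteq\Gamma$. For $s\ge1$, let $W_1=2^s$ and $W_{t+1}=W_t2^{W_t}$, so that $W_t\ge\exp^t(s)$. Let $\mathrm{Len}_t$ be the set of words of length $W_t$. For $C\subseteq\Gamma^2$, let
$$\mathrm{Per}_t(C)=\{a_1\cdots a_l\mid (a_p,a_{p+W_t})\in C\text{ whenever }1\le p\le l-W_t\}.$$

**Lemma 10.** *Fix $t$. From $\Gamma$, $C$ and $s$ in unary, one can build in polynomial time tests of height $h_2\le t$ for $\mathrm{Len}_t$ and $\mathrm{Per}_t(C)$. They use one-way transducers and a number of regular propositions that depends only on $t$.*

**Proof.** Let Half be the 2-valued transducer that keeps either the letters in odd positions or those in even positions. Applied $s$ times, it yields exactly the $2^s$ subwords formed by the residue classes of positions modulo $2^s$. Hence
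$$\mathrm{Len}_1=[\mathrm{Half}]^s\,\Gamma,\qquad \mathrm{Per}_1(C)=[\mathrm{Half}]^s\,\mathrm{Loc}(C).$$
Here $\Gamma$ is the language of one-letter words, and $\mathrm{Loc}(C)$ is the regular language of words whose consecutive letters are related by $C$. Both tests have height 1 by Proposition 1.

For the induction step, we describe a binary counter. Its letters are triples $(b,c,e)\in\{0,1\}^3$, made of a bit, a carry and an end flag. A *row* is a word in which exactly the last letter has $e=1$. Let Reg be the regular language of nonempty sequences of rows such that:

- in each row the first carry is 1, and each further carry is $b\wedge c$ of the preceding letter;
- all bits of the first row are 0;
- the last row, and no other, has all its bits equal to 1.

Let $C_0$ relate $(b,c,e)$ to $(b',c',e')$ when $e'=e$ and $b'=b\oplus c$. Let First be the 1-valued transducer that extracts the first row. Put
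$$\mathrm{Count}_t=\mathrm{Reg}\wedge\langle\mathrm{First}\rangle\mathrm{Len}_t\wedge\mathrm{Per}_t(C_0).$$
This test has height at most $t$, since First is 1-valued.

In a word that satisfies it, the first row has length $W_t$, and the end flags have period $W_t$. So all rows have length $W_t$. They spell $0,1,\dots,2^{W_t}-1$, least significant bit first. Thus $\mathrm{Count}_t$ defines a single word, of length $W_{t+1}$.

Let Eq relate words of equal length. Let $\mathrm{Bad}_C$ guess input positions $p<p'$ with $(a_p,a_{p'})\notin C$ and write an arbitrary word of length $p'-p$. Both are one-way transducers of polynomial size, and
$$\mathrm{Len}_{t+1}=\langle\mathrm{Eq}\rangle\mathrm{Count}_t,\qquad \mathrm{Per}_{t+1}(C)=\neg\langle\mathrm{Bad}_C\rangle\mathrm{Count}_t.$$
These tests have height at most $t+1$. ∎

### 5.3 The reduction

Every language in $(h+1)$-EXPTIME is accepted by an alternating Turing machine in space $\exp^h(s)$, with $s$ polynomial in the input length [CKS81]. We may assume that the machine has one tape, that all computations halt, and that every configuration has two successors numbered 0 and 1. A halting configuration is its own successor. Given an input, choose $s$ so that all configurations fit in $W_h$ cells.

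The *content* of a cell is its symbol, together with the state if the head is there. A *tile* consists of three contents (left, centre and right, with a border symbol where needed), two bits $c_1,c_2$, and an end flag. Let $\Gamma$ consist of the tiles and $\{0,1\}^3$. Rows of tiles are delimited by end flags as above, and First applies to them too.

A pair of tiles is in $C$ if their end flags agree and the centre of the second results from the three contents of the first after one step. This step uses successor $c_1$ in an existential state and successor $c_2$ in a universal one.

Player 1 writes tiles. Each letter of Player 2 is read as a bit, through a fixed surjection $\Gamma\to\{0,1\}$. Let Win be the regular language, with a DFA of polynomial size, which states that:

- the letters of Player 1 form a nonempty sequence of rows of tiles;
- within a row, the left and right contents of each tile are the centres of its neighbours, or the border symbol at the ends;
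- all tiles of a row carry the same $(c_1,c_2)$, where $c_2$ is the bit that Player 2 wrote just before the row;
- the first row spells the initial configuration, padded with any number of blanks;
- the last row contains the accepting state.

Let Proj be the 1-valued transducer that keeps the letters of Player 1, and put
$$\varphi=\mathrm F\Big(\mathrm{Win}\wedge\langle\mathrm{Proj}\rangle\big(\langle\mathrm{First}\rangle\mathrm{Len}_h\wedge\mathrm{Per}_h(C)\big)\Big).$$
The instance is built in polynomial time, and $h_2(\varphi)\le h$.

The test under F holds exactly when all rows have length $W_h$ and spell an accepting computation that follows the bits of Player 1 at existential states and those of Player 2 at universal states. If the machine accepts, Player 1 wins by following an accepting strategy.

If the machine rejects, Player 2 follows a rejecting strategy as long as the rows are correct. He can do so because each row, with its bits, determines the next configuration before he has to choose the next bit. Correct rows then never reach acceptance. After an incorrect row, no extension satisfies the test. So Player 1 loses, and Theorem 9 is proved. ∎

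**Remark 1.** In Corollary 4, "finite-valued" cannot be weakened to "$|S_i(u)|\le|u|$ for all $u$". Satisfiability of first-order logic with order over finite words is non-elementary [Sto74]. Take a sentence in which each variable is quantified once. Translate $\exists x$ by $\langle\mathrm{Ins}_x\rangle$, where $\mathrm{Ins}_x$ inserts a marker $x$ just before one of the original letters. Translate an atomic formula by $\langle\mathrm{Id}_K\rangle\mathit{true}$, where $\mathrm{Id}_K$ is the identity on the regular language of marked words that satisfy it. The sentence is satisfiable iff Player 1 can write an unmarked word that passes the resulting test.

## 6 Beyond transducers

Let $\mathcal S$ be any family of relations $S\subseteq\Sigma^*\times\Sigma^*$, each given by a finite description that includes its finite alphabet $\Sigma$.

**Definition 7.** The problem $\mathrm{FUS}[\mathcal S]$ is defined like FUS, except that each $S_i$ is given in one of two ways:

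- by a one-way transducer;
- by some $S\in\mathcal S$ and a map $\lambda:V\to\Sigma\cup\{\epsilon\}$, extended to words, with $S_i=\{(u,y)\mid(\lambda(u),\lambda(y))\in S\}$.

**Definition 8.** The family $\mathcal S$ is *effectively continuous* if an algorithm computes a DFA for $S^{-1}(L)$ from a description of $S\in\mathcal S$ and a DFA for $L$.

The name refers to the topological view of this property [PS05]. Two-way transducers form such a family, as do the polyregular functions [Boj18].

**Theorem 11.** *The following are equivalent.*

1. *$\mathcal S$ is effectively continuous.*
2. *$\mathrm{FUS}[\mathcal S]$ is decidable.*
3. *$\mathrm{FUS}[\mathcal S]$ is decidable for formulas of depth at most 2.*

The main step is the following proposition.

**Proposition 12.** *Suppose that $K=S^{-1}(L)$ is not regular, for some $S\in\mathcal S$ and some regular $L$. Then $\mathrm{FUS}[\mathcal S]$ is $\Sigma^1_1$-hard, even for formulas of depth 2 that use only $S$ and one 1-valued one-way transducer.*

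### 6.1 Comparing Myhill–Nerode classes

Write $x\sim x'$ if $xw\in K\Leftrightarrow x'w\in K$ for all $w$. Let $\|x\|$ be the least length of a word equivalent to $x$. There are infinitely many classes, so $\|\cdot\|$ is unbounded. A prefix of a shortest word in its class is again shortest in its class. Hence $\|\cdot\|$ takes every value in $\mathbb N$.

A *claim* is an inequality $\|\alpha\|\le\|\beta\|+c$, with $\alpha,\beta\in\Sigma^*$ and $c\in\{-1,0,1\}$. Its *challenge game* has two rounds. In a round, each player writes a word over $\Sigma$, one letter per turn, and ends it with any letter outside $\Sigma$. The further letters of a player who has finished are ignored until the other one finishes. If a round never ends, Player 1 wins exactly when her own word is finite.

In the first round, Player 1 writes $\alpha'$ and Player 2 writes $\beta'$. In the second, they write $w_1$ and $w_2$ respectively. Player 1 then wins if one of the following holds:

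- **(a)** exactly one of $\beta w_1$ and $\beta'w_1$ is in $K$;
- **(b)** $|\alpha'|\le|\beta'|+c$, and $\alpha w_2\in K\Leftrightarrow\alpha'w_2\in K$.

**Lemma 13.** *Player 1 has a winning strategy in the challenge game if the claim is true, and Player 2 has one if it is false.*

**Proof.** Suppose that the claim is true. Player 1 writes a shortest $\alpha'\sim\alpha$. If $\beta'\not\sim\beta$, she chooses $w_1$ to obtain (a). Otherwise $|\alpha'|=\|\alpha\|\le\|\beta\|+c\le|\beta'|+c$. She then takes $w_1=\epsilon$, and (b) holds for every $w_2$.

Suppose that the claim is false. Player 2 writes a shortest $\beta'\sim\beta$, which rules out (a). If $\alpha'\not\sim\alpha$, he chooses $w_2$ to refute (b). Otherwise $|\alpha'|\ge\|\alpha\|>|\beta'|+c$, so (b) fails with $w_2=\epsilon$. ∎

### 6.2 Proof of Proposition 12

Consider nondeterministic two-counter machines. A transition may test each counter for being zero or positive, and adds $-1$, $0$ or $1$ to it. It is $\Sigma^1_1$-hard to decide whether such a machine, started with empty counters, has an infinite computation that visits its initial state infinitely often [AH94]. We reduce this problem to a game in a word arena whose alphabet consists of $\Sigma$ and finitely many control letters.

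**The game.** Player 1 must write blocks $\delta_t\,x_t\,\#\,y_t\,\#$ for $t=1,2,\dots$. Here $x_t,y_t\in\Sigma^*$, and $\delta_1\delta_2\cdots$ is a path of transitions from the initial state. She loses if she breaks this format. With $x_0=y_0=\epsilon$, the intended counter values at step $t$ are $\|x_t\|$ and $\|y_t\|$.

Correctness of step $t$ is a conjunction of claims. For the first counter:

- a zero test is $\|x_{t-1}\|\le\|\epsilon\|$;
- a positivity test is $\|\epsilon\|\le\|x_{t-1}\|-1$;
- adding $c$ is the pair $\|x_t\|\le\|x_{t-1}\|+c$ and $\|x_{t-1}\|\le\|x_t\|-c$.

The second counter is treated alike.

The letters of Player 2 are ignored, except the one that follows each block. With it he either passes or names one of the claims of that block. In the latter case the challenge game for this claim is played and decides the winner. If he always passes, Player 1 wins when she writes infinitely many blocks and visits the initial state infinitely often.

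If the machine has a recurrent computation, Player 1 writes it, which is possible because $\|\cdot\|$ is onto. She wins every challenge by Lemma 13.

Conversely, let her play a winning strategy against an opponent who always passes. She writes infinitely many blocks and visits the initial state infinitely often. All their claims are true, since otherwise Player 2 could challenge one and win. The blocks therefore describe a recurrent computation.

**The formula.** A finite automaton can check the format, follow the phases of the game and detect visits to the initial state. It can also decide whether $|\alpha'|\le|\beta'|+c$, because these two words are written in alternation. We make all this information available through atomic propositions.

Let $\lambda$ keep the letters of $\Sigma$, and let the proposition $l$ hold after a play $\rho$ iff $\lambda(\rho)\in L$. Every word of $\Sigma^*$ is the image of a play. Hence $\langle S\rangle l$ holds after $\rho$ iff $\lambda(\rho)\in K$.

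Define a partial function $f$ on the plays that end $r\in\{1,2,3,4\}$ letters after the second round of a challenge. It returns the $r$-th of the words
$$\beta w_1,\quad\beta'w_1,\quad\alpha w_2,\quad\alpha'w_2.$$
Each of them occurs in the play from left to right, as a scattered subword. A one-way transducer computes $f$: it guesses $r$, the claim and the last two blocks, copies the required letters, and verifies its guesses as it reads on.

The four values of $\langle f\rangle\langle S\rangle l$ after the second round are the four membership tests in (a) and (b). The winning condition is thus an LTL combination of atomic propositions and this formula of depth 2. The construction is effective, since the description of $S$ and the DFA for $L$ are fixed. ∎

### 6.3 Proof of Theorem 11

Assume 1. For a relation given by $S$ and $\lambda$, we have
$$S_i^{-1}(P)=\lambda^{-1}\big(S^{-1}(\lambda(P))\big),$$
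which is effectively regular when $P$ is. Algorithm 1 needs nothing else from the relations, so 2 holds. Clearly 2 implies 3.

Assume 3. By Proposition 12, $S^{-1}(L)$ is regular for all $S\in\mathcal S$ and all regular $L$. To compute it, we enumerate the DFAs $D$ over $\Sigma$ and test each of them as follows.

Take a word arena over $\Sigma\cup\{\#\}$, and let $\lambda$ keep only the letters of $\Sigma$ written by Player 2. Let $l$ hold after $\rho$ when $\lambda(\rho)\in L$, and let $p_D$ hold when $D$ accepts $\lambda(\rho)$. Against any strategy, Player 2 can produce any word of $\Sigma^*$. So a fully-uniform strategy for
$$\mathrm G\,(p_D\leftrightarrow\langle S\rangle l)$$
exists iff $D$ recognizes $S^{-1}(L)$. This is decidable by 3, and the enumeration stops because $S^{-1}(L)$ is regular. ∎

## 7 Discussion

The tower of exponentials in fully-uniform synthesis needs a new level only at a wide nesting of modalities. Allowing unboundedly many narrow nestings adds a single exponential overall, and Theorem 9 shows that this one is unavoidable. Beyond transducers, Theorem 11 identifies effective continuity as the exact condition for decidability, provided one-way transducers remain available.

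Theorem 9 is a worst-case statement about all instances of a given height. It does not say that every wide pair is costly, and particular classes may behave better. For several K45NM relations, [BMP15] gives bounds in terms of the alternation between relations. Those bounds can be lower than ours when height and alternation depth coincide. On the other hand, Example 1 gives formulas of height 1 with arbitrarily many alternations.

We have counted every nesting below a two-way transducer as wide, and we leave open whether Corollary 4 extends to finite-valued two-way transducers. We have also considered only full uniformity. Under the strict semantics of [MP12], modalities range over the outcomes of the strategy. The languages $L(\theta)$ then depend on the strategy being sought, and the elimination of Section 4.1 does not apply.
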